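# Value Iteration for Qualitative MDPs: A Trichotomy in the Number of States

Claude

*Autonomous unpublished manuscript*

## Abstract

In the qualitative Markov Decision Processes of Bonet and Pearl, probabilities and costs are rational functions of an infinitesimal $\varepsilon$. Their theory asserts that Value Iteration converges to the optimal cost in every discounted model. We give a two-state counterexample, and then study how hard it is to recognize the models in which the assertion holds. Call a model *sound* if Value Iteration converges to the optimal cost from every real initial vector with entries in $[0,1]$. Fix any rational discount factor in $(0,1)$, and place no bound on the number of controls or the degrees in $\varepsilon$. Then soundness is decidable for two states, undecidable but arithmetical for three, and $\Pi^1_1$-complete for four or more. Moreover, there is an unsound four-state model in which Value Iteration succeeds from every computable real initial vector.

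## 1 Introduction

Planning under uncertainty often has to proceed from rough information, such as that one outcome is far less likely than another. Bonet and Pearl [4] model such tasks by Qualitative Markov Decision Processes (QMDPs), whose parameters are Wilson's extended reals [15]. Their main result on QMDPs has two parts:

(a) the Bellman equation has a unique solution, and

(b) Value Iteration (VI) finds it, because the Bellman operator is a contraction on a Banach space of series in $\varepsilon$.

Part (a) is true, but part (b) is not. Series are compared lexicographically, and the lexicographic minimum is discontinuous. An error that tends to zero without reaching it can therefore override an infinitesimal preference forever.

One would like to repair (b) by finding the exact condition under which it holds. In this paper we show how far such a repair can go. We consider convergence from all real initial vectors in the unit cube, with a fixed rational discount factor and any finite number of controls. There are three cases.

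(*i*) With two states, convergence is decidable.

(*ii*) With three states, it is undecidable. However, if VI fails at all, it fails from a vector of rational or quadratic irrational numbers. The condition is therefore arithmetical.

(*iii*) With four or more states, it is $\Pi^1_1$-complete. No formula of first-order arithmetic describes the models in which VI works.

We also prove $\Pi^1_1$-completeness for models specified by kappa rankings, when the number of states is not bounded.

Sect. 2 reviews QMDPs and gives the counterexample, and Sect. 3 develops the tools. Sects. 4, 5 and 6 treat two, three, and four or more states. Sect. 7 discusses related work and the questions that remain.

## 2 Qualitative MDPs and Value Iteration

Let $\mathcal K$ be the field of formal series $s=\sum_{k\ge k_0}a_k\varepsilon^k$ with real coefficients, and write $[\varepsilon^k]s\doteq a_k$. The *order* $s^\circ$ is the least $k$ with $a_k\ne0$, and $0^\circ\doteq\infty$. A series is positive if its first nonzero coefficient is positive. The extended reals form the subfield $\mathcal Q\doteq\mathbb Q(\varepsilon)$.

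A series is *finite* if $s^\circ\ge0$ and *infinitesimal* if $s^\circ>0$. The *real part* of a finite series is $\bar s\doteq[\varepsilon^0]s$. We write $s\equiv_k s'$, or $s=s'+O(\varepsilon^k)$, if $(s-s')^\circ\ge k$. The order of a vector or matrix is the least order of an entry. The norms of [4] are $\|s\|_\rho\doteq\sum_k|a_k|\rho^{-k}$. They are submultiplicative, and extend to vectors by taking the maximum.

A QMDP consists of

(Q1) states $1,\dots,n$, each with a finite nonempty set of controls $U(i)$,

(Q2) a row $P_{i,u}\in\mathcal Q^n$ with nonnegative entries summing to 1, for each $u\in U(i)$,

(Q3) a cost $g(i,u)\in\mathcal Q$ for each $u\in U(i)$, and

(Q4) a rational discount factor $\alpha\in(0,1)$.

All our theorems hold for every fixed $\alpha$. VI computes $J_{t+1}=TJ_t$, where
$$(TJ)(i)\doteq\min_{u\in U(i)}\{g(i,u)+\alpha P_{i,u}J\}.$$
A control that attains this minimum for $J=J_t$ is *greedy* at time $t$.

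The operator $T$ has a unique fixed point $J^*$. It lies in $\mathcal Q^n$ and is computed by Policy Iteration, whose usual analysis needs only the axioms of an ordered field (compare [9]). Define the *gap* of a control by
$$\Delta(i,u)\doteq g(i,u)+\alpha P_{i,u}J^*-J^*(i)\ \ge 0 .$$
Every state has a control of gap zero. A control of positive gap is *wrong*. The error $e_t\doteq J_t-J^*$ satisfies
$$e_{t+1}(i)=\min_{u\in U(i)}\{\Delta(i,u)+\alpha P_{i,u}e_t\}.\tag{1}$$

We say that VI *succeeds* from $J_0$ if each coefficient of $e_t$ tends to zero, and that it *fails* otherwise. The QMDP is **sound** if VI succeeds from every real vector $J_0\in[0,1]^n$.

**Lemma 1** *For $J_0\in\mathbb R[\varepsilon]^n$, the following are equivalent: (a) VI succeeds, (b) wrong controls are greedy at only finitely many times, and (c) $\|e_t\|_\rho\to0$ for all large $\rho$.*

*Proof:* By (1), the orders of the $e_t$ are bounded below. Assume (a), and let $u$ be greedy at $i$ infinitely often. At those times $\Delta(i,u)=e_{t+1}(i)-\alpha P_{i,u}e_t$. The right side tends to zero coefficientwise, so $\Delta(i,u)=0$. This gives (b).

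For finite $s\in\mathcal Q$ we have $\|s\|_\rho\to|\bar s|$ as $\rho\to\infty$. So for large $\rho$ all the data have finite norm, and
$$\gamma\doteq\max_{i,u}\ \alpha\sum_j\|P_{i,u}(j)\|_\rho<1.\tag{2}$$
Under (b), we get $\|e_{t+1}\|_\rho\le\gamma\|e_t\|_\rho$ for large $t$, which gives (c). Clearly (c) implies (a). □

**Example 1:** Let $\alpha=1/2$. In state 1, control $a$ costs 1 and moves to either state with probability $1/2$, while control $b$ costs $\varepsilon$ and moves to state 2. The only control in state 2 costs 6 and moves to state 1. Then $J^*=(4,8)$, and $b$ has gap $\varepsilon$.

Start from $J_0=0$ and let $d_t\doteq\bar e_t(1)-\bar e_t(2)$, so that $d_0=4$. If $d_t>0$, then $b$ is greedy and $d_{t+1}=-d_t/2$. If $d_t<0$, then $a$ is greedy and $d_{t+1}=-d_t/4$. Hence $b$ is greedy at every even time, and VI fails. □

Thus $T$ need not be a contraction for any $\rho$, contrary to Theorem 3 of [4]. The proof given there bounds the norm of a difference of two minima by the norm of the difference at a single control. This step is invalid. For instance, $\min\{0,\varepsilon\}=0$, whereas $\min\{0,\varepsilon-\delta\}=\varepsilon-\delta$ for every real $\delta>0$.

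## 3 Foundations

### 3.1 Cells

A *cell* is a subset of $\mathbb R^n$ defined by finitely many affine equations and strict affine inequalities with rational coefficients.

**Lemma 2** *Given a QMDP and $t$, one can compute a finite partition of $\mathbb R^n$ into cells with the following property. As $J_0$ ranges over one cell, the greedy controls at times $0,\dots,t$ are constant, and $J_1,\dots,J_{t+1}$ are affine functions of $J_0$ with coefficients in $\mathcal Q$.*

*Proof:* By induction on $t$, each comparison asks for the sign of an affine function of $J_0$ over $\mathcal Q$. After clearing a positive denominator, this function is a polynomial in $\varepsilon$ whose coefficients are rational affine functions of $J_0$. Refine the partition by their signs. □

By Lemmas 1 and 2, success is an arithmetical property of the real vector $J_0$. Soundness adds one universal quantifier over real vectors, so it belongs to $\Pi^1_1$.

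### 3.2 Piecewise Linear Maps

A *PL function* on $\mathcal K^d$ is built from the coordinates by sums, min, max, and multiplication by finite elements of $\mathcal Q$. It is *polynomial* if all multipliers lie in $\mathbb Q[\varepsilon]$. A *PL map* is a vector of PL functions. Induction on the expression gives three properties of a PL function $F$:

(L1) $F(\sigma y)=\sigma F(y)$ for all $\sigma\ge0$ in $\mathcal K$,

(L2) $y\equiv_k y'$ implies $F(y)\equiv_kF(y')$, and

(L3) $F=A-B$, where $A$ and $B$ are *concave*, meaning minima of finitely many linear forms with finite coefficients.

For (L3), note that sums of concave functions are concave, and that
$$\min\{A-B,A'-B'\}=\min\{A+B',A'+B\}-(B+B').$$

Write $s^+\doteq\max\{s,0\}$, $s^-\doteq\max\{-s,0\}$ and
$$\pi J\doteq(J(1)-J(n),\dots,J(n-1)-J(n)).$$
Given an integer $m\ge0$, we say that a function $G$ *fires* at $y$ if $G(y)>0$ and $G(y)^\circ\le m$.

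**Lemma 3** *Let $F:\mathcal K^{n-1}\to\mathcal K^{n-1}$ and $G:\mathcal K^{n-1}\to\mathcal K$ be polynomial PL maps, and let $m\ge0$. One can compute an $n$-state QMDP, with costs $0$ and $\varepsilon^{m+1}$, in which VI fails from $J_0\in\mathbb R[\varepsilon]^n$ if and only if $G$ fires at $F^t(\pi J_0)$ for infinitely many $t$. The probabilities lie in $\mathbb Q[\varepsilon]$, and they are rational if the multipliers in $F$ and $G$ are.*

*Proof:* Use (L3), adding up the subtracted parts, to write $F_i=A_i-A_n$ for $i<n$, with $A_1,\dots,A_n$ concave. Also write $G^+=C-D$ with $C,D$ concave.

Give state $i$ a control of cost 0 for each linear form $\ell$ in the minimum $A_i+C$, and a control of cost $\varepsilon^{m+1}$ for each form $\ell$ in $A_i+D$. In both cases define the transition row by
$$P_{i,u}J\doteq\frac1n\sum_jJ(j)+\delta\,\ell(\pi J).$$
Its entries sum to 1, and they are positive if the rational number $\delta>0$ is small. With $\lambda\doteq\alpha\delta$ and $y=\pi J$,
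$$(TJ)(i)=\frac\alpha n\sum_jJ(j)+\lambda(A_i+D)(y)+\min\{\lambda G^+(y),\varepsilon^{m+1}\}.$$
So $J^*=0$, and the wrong controls are those of cost $\varepsilon^{m+1}$. Only $A_i$ depends on $i$, hence
$$y_t\doteq\pi J_t=\lambda^tF^t(y_0).$$
A wrong control is greedy at time $t$ exactly when $\lambda G(y_t)\ge\varepsilon^{m+1}$.

At each point, $F$ is given by one of finitely many polynomial matrices. For small $\delta$, therefore, $\|y_t\|_1\to0$, and each coefficient of $G(y_t)$ tends to zero. For large $t$ the last inequality then holds exactly when $G$ fires. Apply Lemma 1. □

Every real vector has a positive multiple in $\pi([0,1]^n)$. So this QMDP is unsound if and only if $G$ fires infinitely often on the $F$-orbit of some real vector.

### 3.3 Diophantine Equations and Trees

We use two classical results.

- **Davis–Putnam–Robinson–Matiyasevich** [11]. From an index of a recursively enumerable set $A\subseteq\mathbb N^k$, one can compute an integer polynomial whose zeros in $\mathbb N^r$, for some $r\ge k$, project onto $A$. Deciding whether an integer polynomial has a zero in the natural numbers is thus $\Sigma^0_1$-complete.
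- **Kleene** [13, Ch. 16]. Deciding whether a computable tree of finite sequences of natural numbers has no infinite branch is $\Pi^1_1$-complete. Some computable tree has an infinite branch but no hyperarithmetical one.

The next lemma evaluates a polynomial using only multiplications by fixed series.

**Lemma 4** *Given $\Psi\in\mathbb Z[a_1,\dots,a_r]$, one can compute positive even integers $p_1,\dots,p_r$, an odd integer $q\ge3$, and $\mu\in\mathbb Z[\varepsilon]$ with all exponents odd and between $3$ and $q$, such that*
$$[\varepsilon^q]\ \mu\prod_{j=1}^r(1+\varepsilon^{p_j})^{a_j}=\Psi(a)\qquad\text{for all }a\in\mathbb N^r.$$

*Proof:* Let $D$ bound the degree of $\Psi$. Write $\Psi=\sum_{|k|\le D}c_k\prod_j\binom{a_j}{k_j}$ with integers $c_k$, where $k\in\mathbb N^r$ and $|k|=\sum_jk_j$. Put $b_j\doteq(D+1)^{j-1}$, $L\doteq(D+1)^r$ and $p_j\doteq2(L+b_j)$. Note that $k\cdot b<L$ when $|k|\le D$.

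Suppose $k'\cdot p=k\cdot p$, with $k'\in\mathbb N^r$ and $|k|\le D$. Then $|k'|L<(|k|+1)L$, so $|k'|\le D$. Reducing $k'\cdot p/2=k\cdot p/2$ modulo $L$ gives $k'\cdot b=k\cdot b$. Hence $k'=k$, by uniqueness of expansions in base $D+1$.

Now take $q\doteq3+Dp_r$ and $\mu\doteq\sum_kc_k\varepsilon^{q-k\cdot p}$, and expand the product by the binomial theorem. □

## 4 Two States

**Theorem 5** *Soundness is decidable for two-state QMDPs.*

*Proof:* Let $d_t\doteq e_t(1)-e_t(2)$. By (1), $d_{t+1}=f(d_t)$, where
$$f\doteq\phi_1-\phi_2,\qquad \phi_i(d)\doteq\min_u\{\Delta(i,u)+\alpha P_{i,u}(1)\,d\}.$$
Each $\phi_i(d)$ lies between $0$ and $\alpha d$, so $|f(d)|\le\alpha|d|$.

Let $\mathcal C$ consist of $1$ and the absolute values of all nonzero points where two distinct affine functions appearing in $\phi_1$ or $\phi_2$ agree. This finite set cuts the positive elements of $\mathcal K$ into open intervals. On each such interval $H$, and on $-H$, the map $f$ is affine, its sign is constant, and the greedy controls are constant.

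Call $d$ *settled* if one of the following holds:

- $|d|<\min\mathcal C$; or
- $f(f(d))^\circ=d^\circ$, and $|d|<c$ for every $c\in\mathcal C$ with $c^\circ\le d^\circ$.

We claim that the orbit of a settled $d$ stays in $H\cup\{0\}\cup(-H)$ for a single interval $H$. This is clear in the first case.

In the second case, let $k=d^\circ$ and $|d|\in H$. The lower endpoint $c_0$ of $H$ has order greater than $k$. Write $f(x)=a_\pm x+b_\pm$ on $\pm H$. Since $|a_\pm|\le1$ and $|f(\pm c_0)|\le c_0$, we have $b_\pm^\circ>k$. So whether $f$ preserves order $k$ on $\pm H$ depends only on the side. It does so on the sides of $d$ and of $f(d)$. Either these are both sides, or they coincide and $f$ preserves the sign there. The orbit therefore keeps order $k$, and the claim follows.

After a settled point, the sign of $d_t$ evolves by a self-map of $\{+,0,-\}$ that fixes $0$. So from two steps later on, the greedy controls repeat with period two.

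It remains to compute a time by which all runs from $[0,1]^2$ have met a settled point. Suppose that at time $t$ each run has either met one or has $d_t^\circ\ge k$. This holds at $t=0$ with $k=\min\{0,(J^*)^\circ\}$. By Lemma 2, we can compute a rational $B$ with $|[\varepsilon^k]d_t|<B$ on all of $[0,1]^2$. Choose $s$ with $\alpha^sB\varepsilon^k<c$ for all $c\in\mathcal C$ of order at most $k$. On each run with $d_t^\circ\ge k$, either $d_{t+s}$ is settled or $d_{t+s+2}^\circ\ge k+1$. Repeating this until $k>(\min\mathcal C)^\circ$ gives the required time $\tau$.

By Lemma 1, the model is unsound exactly when a wrong control is greedy at time $\tau+2$ or $\tau+3$ for some $J_0\in[0,1]^2$. Lemma 2 and linear programming decide this. □

## 5 Three States

### 5.1 Undecidability

With three states, the direction of $\pi J$ acts as a single register. We use its real part to hold a guessed solution of a Diophantine equation, and its infinitesimal part to check the guess.

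**Theorem 6** *Soundness is $\Pi^0_1$-hard, and hence undecidable, for three-state QMDPs.*

*Proof:* Let $\Psi$ be an integer polynomial in $r$ variables. Put $\eta\doteq\varepsilon^2$ and apply Lemma 4 to $1-\Psi^2$, with $\eta$ in place of $\varepsilon$.

*The program.* Consider the following program with one register $x$. Its labels are, in order, $\text{start},\text{read}_1,\dots,\text{read}_r,\text{erase}_0,\dots,\text{erase}_{q-1},\text{end}$.

| Label | Guard | New value of $x$ | New label |
|---|---|---|---|
| start | none | $x+\mu$ | next |
| $\text{read}_j$ | $x\ge3/5$ | $(1+\eta^{p_j})(3x-2)$ | same |
| $\text{read}_j$ | $x\le2/5$ | $3x$ | next |
| $\text{erase}_k$ | $x\ge1/2$ | $x-1$ | same |
| $\text{erase}_k$ | $x\le-1/2$ | $x+1$ | same |
| $\text{erase}_k$, $k<q-1$ | $-1/4\le x\le1/4$ | $x/\eta$ | next |
| $\text{erase}_{q-1}$ | $-1/4\le x\le1/4$ | $x$ | next |
| end | none | $x$ | same |

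A run *accepts* if it reaches the label end with $\eta/2<x<\varepsilon$. We claim that some run, begun at any label with a real register, accepts if and only if $\Psi$ has a zero in $\mathbb N^r$.

In such a run, $x$ is a Laurent polynomial in $\eta$. Acceptance therefore forces $[\eta^1]x\ge1/2$ at the end. A run begun after the reading phase never has a positive power of $\eta$, so it cannot accept. For any other run, the erasing phase alters constant terms and divides $q-1$ times by $\eta$. The final value of $[\eta^1]x$ is thus the value of $[\eta^q]x$ just after reading.

If the run skipped the label start, this value is zero, because only even powers of $\eta$ occur. Otherwise, suppose the run loops $a_j$ times at $\text{read}_j$, and let $s=\sum_j(a_j+1)$. After reading,
$$x=3^s\mu\prod_j(1+\eta^{p_j})^{a_j}+(\text{a real polynomial in }\eta^2).$$
So $[\eta^q]x=3^s(1-\Psi(a)^2)$, and acceptance forces $\Psi(a)=0$.

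Conversely, let $\Psi(a)=0$. Begin at start with the ternary fraction whose digits are $a_1$ twos, a zero, $a_2$ twos, a zero, and so on. The run loops $a_j$ times at $\text{read}_j$. Afterwards $x\in\mathbb Z[\eta]$, since $3^s$ times the initial value is an integer. Each erasing label then brings the constant term exactly to zero. The run accepts with $x=3^s\eta+O(\eta^2)$, which proves the claim.

*The PL map.* Number the labels by integers $l$. Represent $x$ as $X/Z$ with $Z\ge0$, where $Z=0$ stands for $x=\pm\infty$. Encode label and register by
$$E_l(X,Z)\doteq(X+3lW,\ W),\qquad W\doteq Z+|X|.$$
This is a PL bijection of the plane with a PL inverse. It maps the half-plane $Z\ge0$ onto the sector spanned by $(3l-1,1)$ and $(3l+1,1)$. The guards thus become closed sectors $S$ with rational edges, any two of which meet only at the origin.

Implement an update $x\mapsto ax+b$ by $(X,Z)\mapsto(aX+bZ,Z)$, and division by $\eta$ by $(X,Z)\mapsto(X,\eta Z)$. Each rule is then a polynomial PL map $F_S$.

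To join the rules, choose rational linear coordinates $(a,b)$ in which $S=\{a\ge0,\ b\ge0\}$, and set
$$\Pi_S(a,b)\doteq\big((a-\Lambda b^-)^+,\ (b-\Lambda a^-)^+\big).$$
This map is the identity on $S$, and sends every other vector to an edge of $S$. It vanishes outside the cone $\{a+\Lambda b>0,\ b+\Lambda a>0\}$. For a large integer $\Lambda$, these cones are pairwise disjoint. Define
$$F\doteq\sum_SF_S\circ\Pi_S,\qquad G(y)\doteq\min\{X-\eta Z/2,\ \varepsilon Z-X\}\quad\text{with }(X,Z)=E_{\text{end}}^{-1}(y).$$
Then $G(y)>0$ exactly when $y$ encodes an accepting configuration.

Inside the sectors, $F$ executes the program. At any other vector, its value is a nonnegative multiple of its value on a rational edge. In effect, the orbit then dies at 0, restarts the program with a real register, or restarts it with $Z=0$. The rules preserve $Z=0$, and $G\le0$ on such configurations. So if $G$ is ever positive on the orbit of a real vector, then $\Psi$ has a zero.

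Conversely, the accepting run above, begun with $Z=1$, stays forever at a point where $G$ is positive of order $2q$. By Lemma 3 with $m=2q$, the resulting three-state QMDP is sound if and only if $\Psi$ has no zero. □

### 5.2 Algebraic Witnesses

**Theorem 7** *If a three-state QMDP is unsound, then VI fails from a vector in $[0,1]^3$ whose entries lie in a real number field of degree at most two.*

*Proof:* Fix a real vector $J_0\in[0,1]^3$ from which VI fails, and let $y_t\doteq\pi e_t$. We reduce the nearby runs to a system with one real parameter, and then choose the parameter.

*Step 1: a test for failure.* For an integer $k$, define the PL map
$$(T_ke)(i)\doteq\min\{\alpha P_{i,u}e:\ \Delta(i,u)^\circ\ge k\}.$$
Let $j$ be the least order at which $[\varepsilon^j]e_t\not\to0$. The first argument in Lemma 1, applied to the orders below $j$, shows that eventually all greedy controls have gaps of order at least $j$. From then on,
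$$T_je_t\ \le\ e_{t+1}\ \le\ T_{j+1}e_t+O(\varepsilon^{j+1}).\tag{3}$$

The entries of $T_{j+1}e-T_je$ are nonnegative, and their sum is a PL function $G$ of $y=\pi e$. Call $y$ *bad* if $G(y)^\circ<j$. At a bad vector, some state has a control of gap order $j$ that beats all its controls of gap zero. Hence every run that is bad infinitely often fails.

Our run is bad infinitely often. Otherwise the three terms of (3) eventually agree below order $j$. Their coefficients of order $j$ are then ordered in the same way, which gives
$$\max_i|[\varepsilon^j]e_{t+1}(i)|\le\alpha\max_i|[\varepsilon^j]e_t(i)|+o(1).$$
This contradicts the choice of $j$.

For large $t$, the greedy controls give $y_{t+1}\equiv_jL_ty_t$ with a finite matrix $L_t$ over $\mathcal Q$. So $\min\{y_t^\circ,j\}$ is eventually nondecreasing. Bad vectors have order below $j$, so $y_t^\circ$ is eventually constant. Multiply all errors and gaps by a power of $\varepsilon$, shifting $j$ accordingly, to make this constant 0. Then $j\ge1$.

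*Step 2: nearby runs.* Let $V$ be the smallest rational affine subspace containing $J_0$. The points of $V$ close to $J_0$ lie in $[0,1]^3$, and in any given cell that contains $J_0$. Parametrize $V$ by rational affine coordinates $v'=(1,v'_1,\dots,v'_d)$, and let $v$ be the parameter of $J_0$. Primes will denote the run from $v'$.

The entries of $v$ are linearly independent over $\mathbb Q$. Hence
$$(wv)^\circ=w^\circ\quad\text{for every row }w\text{ over }\mathcal Q.\tag{4}$$
By Lemma 2, for each $t$ there is a matrix $M_t$ over $\mathcal Q$ with $y'_t=M_tv'$ for $v'$ near $v$. For large $t$, (4) gives $M_t^\circ=0$ and $M_{t+1}\equiv_jL_tM_t$.

Let $h_t$ be the minimum of $j$ and the orders of the $2\times2$ minors of $M_t$. This number is eventually nondecreasing, so it reaches a final value $h$. Put $\nu\doteq\min\{h+1,j\}$, and define the planar PL map $F$ by $F(\pi e)\doteq\pi T_\nu e$.

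Fix $\rho$ as in Lemma 1. Let $|e|_\nu$ be the norm $\|e\|_\rho$ with all orders $\ge\nu$ omitted. Choose $\theta>0$ such that $2\rho^k\theta<[\varepsilon^k]\Delta(i,u)$ for every wrong control, where $k=\Delta(i,u)^\circ$. Move the origin of time so that all the eventual statements above hold for $t\ge0$, and $|e_0|_\nu<\theta$.

The finite elements of $\mathcal Q$ form a discrete valuation ring. The Smith normal form over this ring gives
$$M_0=N_0R,\qquad N_0=U\,\mathrm{diag}(1,\varepsilon^h).$$
Here $U$ and $R$ are finite, $\bar U$ is invertible, and the first row $R_1$ has order 0. If $h<j$, then $\bar R$ has rank two. For $v'$ near $v$ it follows that $y'_0\equiv_h\sigma y_0$, where $\sigma\doteq R_1v'/R_1v$ is positive of order 0. Restrict the neighborhood so that also $|e'_0|_\nu<\theta$.

We claim that, throughout this neighborhood,
$$y'_t\equiv_\nu F^t(y'_0)\quad\text{for all }t\ge0.\tag{5}$$
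Assume inductively that $|e'_t|_\nu<\theta$ and $y'_t\equiv_{\nu-1}\sigma y_t$. Suppose that a control $u$ of gap order $k<\nu$ is greedy at state $i$ for $e'_t$. Let $u_0$ be greedy there for $e_t$. Write $\alpha(P_{i,u_0}-P_{i,u})e=\ell(\pi e)$, with $\ell$ a finite linear form. Then
$$\ell(y_t)\ \le\ \Delta(i,u)-\Delta(i,u_0)\ \le\ \ell(y'_t).$$
The middle term has order $k$. By the choice of $\theta$, its leading coefficient exceeds $[\varepsilon^k]\ell(y'_t)$. So $\ell(y'_t)$ is positive of order less than $k$. By the congruence, so is $\ell(y_t)$, contradicting the left inequality.

Thus all greedy controls for $e'_t$ have gap order at least $\nu$, and $e'_{t+1}\equiv_\nu T_\nu e'_t$. By (2), (L1) and (L2), both inductive hypotheses persist. This proves (5).

If $h=j$, then (5) gives $y'_t\equiv_j\sigma y_t$ for all $t$. All nearby runs then have the same bad times, and any nearby rational $v'$ is a witness. Assume from now on that $h<j$, so $\nu=h+1$.

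*Step 3: one real parameter.* For planar vectors of order 0, write $y\sim y'$ if $y'\equiv_{h+1}\sigma y$ for some positive $\sigma$ of order 0. Equivalently, $\bar y'$ is a positive multiple of $\bar y$ and $\det(y,y')^\circ>h$. By (L1) and (L2), $F$ acts on the classes of $\sim$ as long as its values have order 0.

Choose a finite set $\mathcal L$ of linear forms of order 0 over $\mathcal Q$ with the following property. On each region where their signs are constant, $F$ is linear and $G$ is a multiple of one of them. Call a class *critical* if $\ell(y)^\circ>h$ on it for some $\ell\in\mathcal L$. Each form has two critical classes, so there are finitely many in all. On a noncritical class, the signs and orders of all the forms are constant, and hence so is badness.

Put $p\doteq Rv$. The entries of $\bar p$ are independent over $\mathbb Q$. Changing signs in $U$ and $R$ if necessary, we may assume that $\bar p$ is a positive multiple of $(x,1)$, with $x$ irrational.

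Write $F^t(y_0)=N_tp$, where $N_t$ is $N_0$ multiplied on the left by the successive linear pieces of $F$. By (4) and (5), $N_tR\equiv_{h+1}M_t$. Hence $N_t^\circ=0$ and $(\det N_t)^\circ=h$. This has two consequences.

- We have $(N_t^{-1})^\circ\ge-h$, and so $(\ell N_t)^\circ\le h$ for all $\ell\in\mathcal L$.
- If finite vectors $w,w'$ have positively proportional real parts and $N_tw$ has order 0, then $N_tw\sim N_tw'$.

For real $\xi$, put $z_t(\xi)\doteq N_t(\xi,1)$. Choose a small closed interval $I$ with rational endpoints and with $x$ in its interior. We may assume that every $z_t(\xi)$ with $\xi\in I$ has order 0. Indeed, either all the $\bar N_t$ are invertible, or they all have the same rational kernel.

The ratio of the two entries of $\bar Rv'$ is a nonconstant fractional linear function of $v'$, and is therefore open. So if $I$ is small, then for each $\xi\in I$ our neighborhood contains a $v'$ for which $\bar Rv'$ is a positive multiple of $(\xi,1)$. Locally this is a linear condition over $\mathbb Q(\xi)$, so $v'$ can be taken with entries in $\mathbb Q(\xi)$. Then $y'_0\sim z_0(\xi)$.

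By (5), it now suffices to find $\xi\in I$, of degree at most two, such that the $F$-orbit of $z_0(\xi)$ visits noncritical bad classes infinitely often.

The coefficient of $\ell(z_t(\xi))$ at order $(\ell N_t)^\circ$ is a nonzero rational affine function of $\xi$, so it does not vanish at $x$. If $(\ell N_t)^\circ<h$, it has no root in $I$, because $z_t(\xi)$ is congruent modulo $\varepsilon^h$ to an order-0 multiple of $z_t(x)$. If $(\ell N_t)^\circ=h$, it vanishes exactly where $\ell$ makes $z_t(\xi)$ critical.

Let $(a_t,b_t)$ be the largest open interval in $I$ around $x$ on which $z_0(\xi),\dots,z_t(\xi)$ are all noncritical. Its endpoints are rational. For $\xi\in[a_t,b_t]$ we have:

(A) if $z_t(\xi)$ is noncritical and $y_t$ is bad, then $z_t(\xi)$ is bad;

(B) $F^s(z_0(\xi))\sim z_s(\xi)$ for all $s\le t$.

For (A), all the forms have the same signs and orders at $z_t(\xi)$ as at $z_t(x)\sim y_t$. For (B), let $w\doteq(\xi,1)+\Lambda\varepsilon(x,1)$ with $\Lambda$ a large real number. For $s\le t$, every form has the same sign at $N_sw$ as at $N_sp$. Hence $F^s(N_0w)=N_sw\sim z_s(\xi)$, and (B) follows because $N_0w\sim z_0(\xi)$.

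*Step 4: choosing the parameter.* Call $t$ a *bad time* if $y_t$ is bad. There are three cases.

First, suppose that $a_t$ or $b_t$ is eventually constant. Then some rational $\xi$ lies in every $(a_t,b_t)$. It is a witness, by (A) and (B).

Second, suppose that $z_t(a_t)$ and $z_t(b_t)$ run through infinitely many classes at bad times. By (B), each of these classes lies on the forward orbit of a *source*. A source is either a critical class or the class of $z_0(\xi)$ for an endpoint $\xi$ of $I$. There are finitely many sources, and each one that occurs here lies on the orbit of $z_0(\xi)$ for a rational $\xi\in I$. So one such orbit contains infinitely many of these classes. All but finitely many are noncritical, and hence bad by (A).

In the remaining case, there are bad times $t<t'$ with $[a_{t'},b_{t'}]\subset(a_t,b_t)$ and
$$z_{t'}(a_{t'})\sim z_t(a_t),\qquad z_{t'}(b_{t'})\sim z_t(b_t).$$
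Let $W\doteq N_t^{-1}N_{t'}$. Since $(N_t^{-1})^\circ\ge-h$, we get
$$W(a_{t'},1)\equiv_1\sigma_1(a_t,1),\qquad W(b_{t'},1)\equiv_1\sigma_2(b_t,1),$$
with $\sigma_1,\sigma_2$ positive of order 0. So $W$ is finite, and the rational matrix $\bar W$ induces a fractional linear map of $[a_{t'},b_{t'}]$ onto $[a_t,b_t]$.

This map has a fixed point $\xi$ by the intermediate value theorem. It is not the identity, so $\xi$ has degree at most two. Moreover $z_{t'}(\xi)=N_tW(\xi,1)\sim z_t(\xi)$. By (B), the orbit returns periodically to the class of $z_t(\xi)$, which is noncritical and, by (A), bad. □

**Corollary 8** *For three-state QMDPs, soundness is $\Pi^0_1$-hard and belongs to $\Pi^0_3$.*

*Proof:* Hardness is Theorem 6. By Theorem 7 and Lemma 1, soundness says that for every algebraic $J_0\in[0,1]^3$ there is a $t_0$ such that, for all $t\ge t_0$, no wrong control is greedy at time $t$. The innermost condition is decidable by Lemma 2. □

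## 6 Four or More States

A fourth state lets the guesses occupy a coordinate of their own. The register can then check infinitely many guesses in succession.

In this section we allow constants in PL expressions. To remove them, add a coordinate $Z$ that $F$ preserves, replace each constant $c$ by $cZ$, and replace $G$ by $\min\{G,Z\}$. Real vectors with $Z\le0$ never fire, and those with $Z>0$ can be scaled to $Z=1$. For $b\ge0$, write
$$\mathrm{clip}(x,b)\doteq\max\{-b,\min\{x,b\}\}.$$

Number the finite sequences of natural numbers computably by $2,3,\dots$, giving the empty sequence the number 2. For a computable tree, let $R$ be the set of pairs $(k,l)$ such that $l$ is a child of $k$ in the tree.

**Theorem 9** *For every $n\ge4$, soundness is $\Pi^1_1$-complete for $n$-state QMDPs.*

*Proof:* Membership was shown in Sect. 3.1. For hardness it suffices to take $n=4$, since unused coordinates can be added to $F$.

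Given a computable tree, compute an integer polynomial $\Psi$ whose zeros in $\mathbb N^r$ project, on the first three coordinates, onto
$$\{(k+l,\ 2^l-1,\ l):(k,l)\in R\}.$$
Apply Lemma 4 to $\Psi$, and put $u_j\doteq1+\varepsilon^{p_j}$ and $m\doteq q+1$.

*The program.* Define instructions $I_0,\dots,I_N$ as follows. Both $I_0$ and $I_N$ are the identity. Next,
$$I_1(x)=2u_1x,\quad I_2(x)=u_2x-\varepsilon^m,\quad I_3(x)=u_3x/2,\quad I_j(x)=u_jx\ \ (4\le j\le r).$$
The indices strictly between $r$ and $N$ list the *cleaning* instructions $x\mapsto x\pm\varepsilon^i$, for $3\le i<q$.

An *input* is any infinite sequence over $\{0,\dots,N\}$. Its maximal nondecreasing blocks are *rounds*. The register starts at $x_{\rm in}\doteq\mu+\varepsilon^m/4$, and the instructions are applied in turn. Immediately after the last instruction of a round, the program outputs
$$\min\{x,\ \varepsilon^m/2-x\}$$
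and replaces $x$ by $\mathrm{clip}(x,\varepsilon^m)+\mu$. At all other steps it outputs 0.

Each round thus begins with $x=\mu+c\,\varepsilon^m+O(\varepsilon^{m+1})$ for a real number $c$, the *memory*. Suppose that the round contains $a_j$ copies of $I_j$. After its instructions,
$$x=2^{a_1-a_3}\mu\prod_ju_j^{a_j}+(\text{cleaning terms})+c'\varepsilon^m+O(\varepsilon^{m+1}),$$
where $c'=2^{-a_3}(2^{a_1}c-a_2)$. The first term has only odd powers of $\varepsilon$, and $m$ is even. So
$$[\varepsilon^m]x=c',\qquad[\varepsilon^q]x=2^{a_1-a_3}\Psi(a).$$

If $x^\circ<m$, the output is negative and the new memory is $\pm1$. Otherwise $\Psi(a)=0$, so for some $(k,l)\in R$,
$$c'=2^kc-1+2^{-l},\tag{6}$$
and the new memory is $\mathrm{clip}(c',1)$.

Call a memory *lost* if $c<0$ or $c\ge1$. Since $k,l\ge2$, a lost memory stays lost. If $c=2^{-k'}$, then (6) gives
$$c'>1\ \text{ for }k>k',\qquad c'<0\ \text{ for }k<k',\qquad c'=2^{-l}\ \text{ for }k=k'.$$
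The output is negative when the new memory is lost. It is positive of order $m$ when the new memory is $2^{-l}$. The initial memory is $2^{-2}$. Hence infinitely many positive outputs yield an infinite $R$-chain from 2, that is, an infinite branch.

Conversely, given an infinite branch, use one round for each of its edges. The round begins with $I_0$, continues with the multiplicities given by a corresponding zero of $\Psi$, then cleans, and ends with $I_N$. Since $a_1\ge a_3$, the coefficients below order $q$ are integers, and cleaning can cancel them all. Every round then has a positive output of order $m$.

*The PL map.* For real $w$, let $\mathrm{sym}(w)$ be $\lfloor w\rfloor$ truncated to $\{0,\dots,N\}$. Let $\tau$ be a continuous piecewise affine function, with rational data, satisfying $\tau(s)=0$ and $\tau(s+\frac12)=N+1$ for $s=0,\dots,N$. The image of each interval $[s,s+\frac12]$ covers all such intervals. By compactness, every input has the form $(\mathrm{sym}(\tau^tw))_{t\ge0}$ for some real $w$.

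The choice of instruction depends discontinuously on $w$, but it can still be made by a PL expression. Indeed, for real $w,b$ and *infinitesimal* $z$,
$$\mathrm{clip}\big(z,(b-w)^+\big)=\begin{cases}z&\text{if }w<b,\\0&\text{otherwise.}\end{cases}\tag{7}$$
Differences and compositions of (7) multiply an infinitesimal by the indicator of any given value of the pair $(\mathrm{sym}(w),\mathrm{sym}(\tau w))$. This pair determines both the instruction and whether the round ends.

Let $F$ act on pairs $(\hat x,w)$. It reads the register as $x\doteq\mathrm{clip}(\hat x+x_{\rm in},\varepsilon)$, performs one step to obtain $x'$, and returns $(x'-x_{\rm in},\tau w)$. Let $G$ be the output of that step. All the alternatives to be selected are infinitesimal, so (7) expresses $F$ and $G$ exactly for real $w$. The coordinate $w$ stays real along the orbit of a real vector.

If initially $\hat x=0$, the register always has order at least 3. Clipping to $\varepsilon$ then has no effect, and the orbit executes the program. If initially $\hat x$ is a nonzero real, the register has order 1 throughout the first round. The memory is lost if that round ends, and no output is ever positive.

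So $G$ fires infinitely often on some real orbit if and only if the tree has an infinite branch. There are three coordinates $\hat x,w,Z$, so Lemma 3 gives a four-state QMDP. □

**Corollary 10** *There is an unsound four-state QMDP in which VI succeeds from every hyperarithmetical real vector, and in particular from every computable one.*

*Proof:* Apply the construction to a computable tree that has an infinite branch but no hyperarithmetical one. A failing real vector $J_0$ determines the input, and hence a branch, arithmetically in $J_0$. So $J_0$ is not hyperarithmetical. □

### 6.1 Order-of-Magnitude Specifications

In an order-of-magnitude specification [4, Sect. 4.1], each control assigns kappa ranks to the successor states, and a fixed embedding turns these ranks into probabilities. We need only one property of that embedding: if all ranks are $0$ or $\infty$, it gives the uniform distribution on the successors of rank 0. Example 1 is a specification of this kind.

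**Theorem 11** *With no bound on the number of states, soundness is $\Pi^1_1$-complete for order-of-magnitude specifications with ranks in $\{0,\infty\}$ and costs in $\{0,\varepsilon\}$.*

*Proof:* Given a computable tree, build a deterministic machine with three infinite binary stacks and a marked control state. From the marked state, it pops a word $1^k0$ from the first stack and a word $1^l0$ from the third. It tests whether $(k,l)\in R$, using the first two stacks as a tape between end markers that it writes itself. If so, it leaves $1^l0$ on top of the first stack and returns to the marked state. Otherwise it loops elsewhere. Some configuration leads to infinitely many marked visits exactly when the tree has an infinite branch.

Encode a stack $b_1b_2\cdots$ as $\sum_i(2b_i+1)5^{-i}$. Encode a configuration as the point $p\in\mathbb R^4$ that lists its state number and its three stacks. To a state $s$ and top symbols $c_1,c_2,c_3$, assign the box
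$$B=\Big[s-\tfrac14,\ s+\tfrac14\Big]\times\prod_{i=1}^3\Big[\tfrac{2c_i+1}5,\ \tfrac{2c_i+2}5\Big].$$
On $B$, a step of the machine is a rational affine map $f_B$. Pushing $b$ is $x\mapsto(x+2b+1)/5$, and popping $b$ is its inverse. Any real orbit that stays in the boxes traces a run of the machine, because a push lands in the interval of its symbol and the matching pop restores the previous value.

Let $\beta_B(p)$ be the least slack in the inequalities that define $B$. It is nonnegative exactly on $B$, at least $1/20$ at encoded configurations in $B$, and at most $-1/5$ on the other boxes. For a large integer $\Lambda$, the map
$$f\doteq\sum_B\mathrm{clip}\big(f_B,\ \Lambda(1+5\beta_B)^+\big),$$
with clipping applied coordinatewise, therefore agrees with each $f_B$ on $B$. Define
$$F(p,w)\doteq\Big(f(p),\ \min\{w,\max_B\beta_B(p)\}\Big),\qquad G(p,w)\doteq\min\Big\{w,\max_{B\text{ marked}}\beta_B(p)\Big\}.$$

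The coordinate $w$ never increases. So a real orbit on which $G>0$ infinitely often stays in the boxes and visits marked boxes infinitely often. Conversely, an encoded run with infinitely many marked visits, started with $w=1/20$, is such an orbit. Lemma 3 with $m=0$ now gives a QMDP with rational probabilities and costs in $\{0,\varepsilon\}$. It is sound exactly when the tree has no infinite branch. In this QMDP, by (L2), failure from $J_0\in\mathbb R[\varepsilon]^n$ depends only on $\bar J_0$.

Let $D$ be a common denominator of the probabilities, and replace each state by $D$ copies. At every copy of $i$, let control $u$ keep its cost, give rank 0 to $DP_{i,u}(j)$ fixed copies of each $j$, and give rank $\infty$ to the rest. After one step from any real vector, the iterate is polynomial in $\varepsilon$ and constant on the copies of each state. On such vectors the two Bellman operators agree. So the specification is sound exactly when the QMDP is. □

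## 7 Discussion

The conflict between lexicographic order and pointwise convergence, which lies behind Example 1, was pointed out for multi-criteria reinforcement learning by Gábor, Kalmár and Szepesvári [6]. A related effect appears when a nonsmooth contraction is differentiated along its iterates. Bolte, Pauwels and Vaiter [3] show that the derivatives approach a set, and that they converge for almost every parameter. We know of no earlier classification of the problem of deciding convergence in QMDPs.

For ordinary MDPs, Balaji et al. [1] prove that computing the greedy control at a horizon given in binary is EXPTIME-complete. They eliminate subtraction by a common offset, an idea they credit to Allender and coauthors, and Lemma 3 uses the same idea. Varonka and Watanabe [14] study exact reachability for Bellman operators and prove it decidable in dimension two. For general continuous piecewise affine maps, global convergence is undecidable in dimension three [2]. Ordinary discounted Bellman operators always converge, so the question studied here arises only with infinitesimals.

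Several other ingredients have earlier sources. Lemma 4 is close in spirit to Dong's encoding of Diophantine equations by congruences between Laurent polynomials [5]. The tracking of interval endpoints in Theorem 7 follows the idea of Hofbauer's diagrams [8]. Theorem 11 combines the stack encodings of Moore [12] and of Koiran, Cosnard and Garzon [10] with the link between recurrence and infinite branches developed by Harel [7].

The results have some limits. We have not located the three-state problem exactly between $\Pi^0_1$ and $\Pi^0_3$. The trichotomy concerns real initial vectors, and Theorem 5 uses their boundedness. The three- and four-state reductions use unboundedly many controls and unbounded degrees in $\varepsilon$.

To summarize, finite discounted QMDPs can always be solved by Policy Iteration, but the guarantee for Value Iteration does not carry over from the standard theory. The exact condition for soundness is decidable up to two states, arithmetical up to three, and $\Pi^1_1$-complete from four on. Both thresholds are sharp.
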